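# Noise and Weak Damping Drive Oscillator Networks to the Edge of Stability for All Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The Random Oscillators Network (RON) is believed to operate near the edge of stability, but the known estimates deteriorate as its recurrent weights grow. We prove that, at a fixed time step, noise and weak damping bring an underdamped RON to that edge without any tuning of the weights. Let $d$ be the damping per step. 1) With Gaussian forcing of size $\sigma\le1$ on every oscillator, the mean absolute Lyapunov exponent is $O((d/\sigma^2)^{1/3})$, uniformly over all weights, inputs and widths. At $d=0$ every exponent vanishes almost surely. If the row-normalised weight matrix has bounded norm, the rate improves to $\sqrt d/\sigma$, which is optimal for fixed $\sigma$. 2) Without forcing, and at fixed width, all exponents still tend to zero with $d$, provided that the frequencies are rationally independent, the initial state is random, and a bounded input carries arbitrarily small independent noise that reaches every unit. 3) In wide networks with Gaussian weights of any fixed scale and continuously distributed stiffness, the extreme exponents at infinite time tend to zero with $d$, even if $\sigma$ is as small as $\exp(-d^{-1/5})$. The first result fails when velocities are coupled.

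## 1 INTRODUCTION

Recurrent neural networks are thought to compute best when perturbations of their state neither die out nor blow up quickly (Bertschinger and Natschläger, 2004). The same condition governs vanishing and exploding gradients (Bengio et al., 1994). This *edge of stability* is normally reached by tuning or constraining the recurrent weights.

Ceni et al. (2024) introduced the Random Oscillators Network (RON), in which heterogeneous damped oscillators are coupled through a tanh of their positions. They proposed that the architecture itself favours the edge of stability. Their evidence concerns one step: the Jacobian is close to the identity when the time step is small relative to the weights. This leaves open what happens to long products of Jacobians, and what happens when the weights are large or trained.

We show that their proposal holds in a strong form when the damping is weak and some noise is present. Because only positions are coupled, each step contracts volume by a factor that does not depend on the weights. No choice of weights can therefore remove the entropy that noise supplies. The state spreads until few units are sensitive at any one time, and the Lyapunov exponents become small. Our contributions are the following.

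- Under additive Gaussian noise, we bound the Lyapunov spectrum at every horizon, with no condition on the weights or the input (Theorem 3.1). The square-root rate in the damping is optimal (Proposition 3.2), and the result fails with velocity coupling (Proposition 3.3).
- For the unmodified RON of fixed width, with non-resonant frequencies and a random initial state, noise in the input is enough. It may be scalar and binary (Theorem 3.4).
- For wide networks with Gaussian weights and continuously distributed stiffness, we bound the extreme exponents at infinite time, with only logarithmic dependence on the additive noise level (Theorem 3.5).

## 2 FROM RANDOM OSCILLATORS NETWORKS TO KICKED ROTATIONS

We first recall the model. We then rewrite it in coordinates that expose its volume contraction, and derive an entropy balance.

### 2.1 The model

**Definition 2.1.** A RON with $N$ units, time step $\tau>0$, stiffnesses $\gamma$, dampings $\varepsilon$ and noise level $\sigma\ge0$ evolves by

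$$
\begin{aligned}
y_{k+1}&=y_k+\tau z_{k+1},\\
z_{k+1}&=z_k+\tau(f_k-\gamma\odot y_k-\varepsilon\odot z_k),\\
f_k&=\tanh(Wy_k+c_k)+\sigma\xi_k .
\end{aligned}\tag{1}
$$

Here $c_k=Vu_{k+1}+b$ is the *drive* produced by the input $u$, and the $\xi_k$ are independent standard Gaussian vectors.

For $\sigma=0$ this is the model of Ceni et al. (2024). As $W$ is arbitrary, it includes their trained variant, hcoRNN. Weights, drives and initial states are deterministic unless stated otherwise. Norms without a subscript are Euclidean or operator norms.

### 2.2 RON as a kicked rotation

We assume throughout that the oscillators are *underdamped*: $0\le\tau\varepsilon_j<1$ and

$$
r_j=\sqrt{1-\tau\varepsilon_j},\qquad 1+r_j^2-\tau^2\gamma_j=2r_j\cos\theta_j,\qquad \theta_j\in(0,\pi).
$$

This holds when $0<\tau^2\gamma_j<4$ and the damping is small. We write $\theta_j^0=\arccos(1-\tau^2\gamma_j/2)$ for the undamped angle. Put

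$$
d_j=-\log(1-\tau\varepsilon_j),\qquad D=\sum_jd_j,\qquad g_j=\frac{\tau^2}{r_j\sin\theta_j},
$$

and let $d$ be an upper bound for the $d_j$.

Coordinatewise, let $p_k=(y_k\cos\theta-ry_{k-1})/\sin\theta$, where $y_{k-1}=y_k-\tau z_k$, and let $Z_k=y_k+ip_k$. Eliminating $z$ from (1) gives $y_{k+1}=2r\cos\theta\,y_k-r^2y_{k-1}+\tau^2f_k$. Equivalently,

$$
Z_{k+1,j}=r_je^{-i\theta_j}\,(Z_{k,j}+ig_jf_{k,j}).\tag{2}
$$

Let $S_k$ be the diagonal matrix of the *slopes* $S_{k,j}=\operatorname{sech}^2(Wy_k+c_k)_j$. In the coordinates $(y,p)$ the Jacobian is

$$
J_k=U\begin{bmatrix}I&0\\B_k&I\end{bmatrix},\qquad B_k=\operatorname{diag}(g)S_kW,\tag{3}
$$

where $U$ rotates oscillator $j$ and contracts it by $r_j$. We study $M_T=J_T\cdots J_1$ through its singular values $s_i(M_T)$ and the finite-time Lyapunov exponents

$$
\lambda_i(T)=\tfrac1T\log s_i(M_T),\qquad i=1,\dots,2N.
$$

Returning to the coordinates $(y,z)$ changes these by $O(1/T)$.

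### 2.3 The entropy balance

Suppose that step $k$ uses a random variable $\omega_k$ independent of $Z_k$. For fixed $\omega_k$, the step is a diffeomorphism with determinant $e^{-D}$. If $Z_k$ has finite differential entropy $h(Z_k)$, then $h(Z_{k+1}\mid\omega_k)=h(Z_k)-D$. The mutual information between the noise and the new state is therefore

$$
I_k:=I(\omega_k;Z_{k+1})=h(Z_{k+1})-h(Z_k)+D.\tag{4}
$$

The entropies telescope over time, and the weights do not appear.

## 3 NONLINEAR STABILITY ANALYSIS

All proofs are in the Supplementary Material. Let $\beta=\min_jr_j\sin\theta_j$. Let $\hat W$ be $W$ with each nonzero row scaled to unit length, and put $\kappa=\|\hat W\|\le\sqrt N$.

**Theorem 3.1 (All weights).** *Let $\sigma>0$ and*

$$
\delta_T=\frac{2}{\sigma^2\beta^2}\left(d+\frac{1+3\log\big(T(1+1/\sigma)/\beta\big)}{T}\right).
$$

*For every width, weight matrix, drive, initial state and $T\ge1$,*

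$$
\frac1N\,\mathbb E\sum_{i=1}^{2N}|\lambda_i(T)|\ \le\ d+\min\Big\{\kappa\,\delta_T^{1/2},\ \tfrac32\,\delta_T^{1/3}\Big\}.\tag{5}
$$

*If $d=0$, then almost surely $\lambda_i(T)\to0$ for every $i$.*

The size of the weights is absent from (5). At fixed width and noise level, every exponent is $O(\sqrt d)$ in the long run, uniformly in $W$. Without damping, the expected logarithm of the condition number of $M_T$ is $O(\sqrt{T\log T})$, again uniformly in $W$. No choice of weights can then make state gradients explode or vanish exponentially.

The square root cannot be improved.

**Proposition 3.2 (Sharpness).** *There is an absolute $c>0$ with the following property. For every $\tau>0$, even $N$, $0<\sigma\le1$ and $0<d\le c$, there is a RON with $d_j=d$, $\theta_j=\pi/3$ and $\kappa=\sqrt2$, driven by a bounded i.i.d. input independent of the noise, such that*

$$
\liminf_{T\to\infty}\frac1N\,\mathbb E\sum_i|\lambda_i(T)|\ge c\min\{\sqrt d/\sigma,\ d^{1/3}\}.
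$$

This matches (5), applied conditionally on the input, whenever $\sigma\ge d^{1/6}$. The exponents in the example are much larger than $d$, so the network is far from linear over one damping time.

The coRNN model of Rusch and Mishra (2021a) also allows velocities inside the tanh. This destroys the phenomenon.

**Proposition 3.3 (Velocity coupling).** *Take $N=1$ and replace the force by $f_k=-\tanh(p_k/(2g_1))+\sigma\xi_k$. For every damping, including zero,*

$$
\limsup_{T\to\infty}\mathbb E[\lambda_1(T)+\lambda_2(T)]\le-\tfrac12e^{-(5+\sigma^2)/2}.
$$

Some randomness is needed as well. A noiseless undriven network started at the origin stays there, and its exponents can be arbitrarily large. However, the randomness need not be added to the model.

**Theorem 3.4 (Noise in the input only).** *Let $\sigma=0$. Fix $N,\tau,V,b$ and $\gamma\in(0,4/\tau^2)^N$, and assume that:*

- *$\theta_1^0,\dots,\theta_N^0,\pi$ are rationally independent;*
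- *$u_k=\bar u_k+\eta_k$, where $\bar u$ is bounded and deterministic, the $\eta_k$ are i.i.d., and each $(V\eta_1)_j$ is non-constant with $\mathbb E\,e^{2|(V\eta_1)_j|}<\infty$;*
- *$(y_0,z_0)$ is independent of $\eta$ and has a bounded, compactly supported density.*

*Put $\delta=d+(\log T)/T$, with $T\ge2$. Then, for every $K$,*

$$
\sup_{\|W\|\le K}\mathbb E\sum_i|\lambda_i(T)|\longrightarrow0\qquad\text{as }\delta\to0 .
$$

*For Lebesgue-almost every $\gamma$, the supremum is $O(\delta^{1/(16N+18)})$. For such $\gamma$, for $d=0$ and for every $W$, all $\lambda_i(T)$ tend to zero almost surely.*

Theorem 3.1 is informative only when $\sigma\gg\sqrt d$, and uniformly in the width it controls only the average exponent. For random weights, the first restriction can be greatly relaxed and the second removed. A network with too many sensitive units amplifies a very small noise until those units saturate.

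**Theorem 3.5 (Wide random networks).** *Fix $\tau,\rho>0$ and a probability law $\nu$ with bounded density on a compact interval in $(0,4/\tau^2)$. Let the $\gamma_j$ lie in that interval, with empirical law converging weakly to $\nu$. Let $W$ have i.i.d. $\mathcal N(0,\rho^2/N)$ entries, independent of the noise, and let $Z_0=0$.*

*There is a constant $C$, depending only on $\tau,\rho,\nu$ and the interval, for which the following holds. Let $0<\sigma\le1$ and $0<d_0\le d_j\le d\le1/C$, where $\sigma,d_0,d$ do not depend on $N$. Put*

$$
q_0=\min\Big\{1,\ \frac{\sqrt d}{\sigma},\ \Big(d\log^4\frac1{\sigma d}\Big)^{1/25}\Big\}.
$$

*Then, for arbitrary deterministic drives,*

$$
\limsup_{N\to\infty}\ \limsup_{T\to\infty}\ \mathbb E\max_i|\lambda_i(T)|\le C\sqrt{q_0\log(e/q_0)}.\tag{6}
$$

The bound tends to zero with $d$ as long as $\sigma\ge\exp(-d^{-1/5})$, for every $\rho$. Time tends to infinity before the width does, so (6) describes the long-run behaviour of large finite networks.

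**Remark 3.6 (Scope).** The results are asymptotic in the damping at a fixed time step, and their constants deteriorate as $\tau\to0$. They do not give the echo state property, since small exponents may be positive. They concern state-to-state Jacobians and make no claim about task accuracy. We do not claim that the exponents in Theorems 3.4 and 3.5 are optimal.

## 4 RELATED WORKS

**Gradient bounds.** The estimates of Ceni et al. (2024) depend on $\|W\|$. The gradient bounds for coRNN require a relation between the weight norms and the time step (Rusch and Mishra, 2021a), and UnICORNN uses diagonal recurrent weights (Rusch and Mishra, 2021b). Hamiltonian networks have Jacobians of norm at least one for all weights, which does not exclude explosion (Galimberti et al., 2023). We know of no earlier two-sided subexponential bound for a fully coupled nonlinear recurrent network that is uniform over unconstrained weights.

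Munigety (2026) observes numerically, for a different oscillator model, that the largest exponent rises as the damping falls, and infers a conflict between long memory and stable gradients. For the noisy RON, Theorem 3.1 excludes a positive limit at zero damping.

**Criticality without tuning.** The closest earlier phenomenon is due to Yang and Schoenholz (2017), who find gradient growth $\exp(\Theta(\sqrt T))$ in tanh residual networks. Saturation is the cause there too. Their analysis is a mean-field calculation with independent random layers, whereas Theorem 3.1 allows finite width and arbitrary tied weights. McClain et al. (2026) reach the edge through an additional gain-control loop.

In the stationary mean-field theory of random networks, the linear network with averaged slopes is known to be stable; see Clark (2026). Lemma D.1 is a rigorous nonstationary counterpart of that observation.

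**Entropy methods.** Identities such as (4), which relate entropy production to the sum of Lyapunov exponents, are classical; see Baxendale (1989). Bedrossian et al. (2022) use Fisher-information versions to bound the top exponent from below. We use (4) to bound the whole spectrum from above. We also use the Gaussian conditioning method of Bolthausen (2014). Proposition 3.2 adapts the weak-disorder expansion of Pastur and Figotin (1992), and Lemma D.2 adapts Weyl's Wronskian argument for a complex spectral parameter.

## 5 CONCLUSION AND FUTURE WORKS

Coupling oscillators only through their positions fixes the rate at which a network can discard entropy. With a saturating force, noise and weak damping, this places the network near the edge of stability for every weight matrix.

Several questions remain. We do not know whether the factor $\kappa$ in the square-root bound can be removed, or whether a width-independent bound survives in continuous time. It would also be useful to extend Theorem 3.5 to non-Gaussian weights and to networks with no noise at all.

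# Supplementary Material

## A Proof of Theorem 3.1

Write $\Lambda(M)=\sum_i|\log s_i(M)|$. The nuclear norm $\|\cdot\|_*$ of a matrix is at most the sum of the lengths of its rows. Row $j$ of $W$ is $W_j$.

**Lemma A.1.** *For invertible matrices, $\Lambda(MM')\le\Lambda(M)+\Lambda(M')$. Moreover $\Lambda(U)=D$, and*

$$
\Lambda\left(\begin{bmatrix}I&0\\B&I\end{bmatrix}\right)\le\min\Big\{\|B\|_*,\ \tfrac32\sum_is_i(B)^{2/3}\Big\}.
$$

*Proof.* The quantity $\sum_i\log^+s_i(M)=\max_{n\ge0}\log\|\wedge^nM\|$ is subadditive. Adding the same quantity for $M^{-1}$ gives the first claim. The singular values of $U$ are the $r_j$, each taken twice.

The singular value decomposition of $B$ splits the shear into $2\times2$ shears, each contributing $2\operatorname{arsinh}(s/2)$. The derivative of this function is $(1+s^2/4)^{-1/2}\le\min\{1,s^{-1/3}\}$. ∎

**Entropy.** The pair $(y_1,y_2)$ has entropy $N\log(2\pi e\tau^4\sigma^2)$. A linear change of variables gives

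$$
h(Z_2)=\sum_j\log\big(2\pi e\,\sigma^2g_j^2r_j^3\sin\theta_j\big).\tag{7}
$$

By (2), $Z_{T,j}$ lies within $g_jT(1+\sigma)$ of a constant in $L^2$. Hence $h(Z_T)\le\sum_j\log(\pi e\,g_j^2T^2(1+\sigma)^2)$. Summing (4) with $\omega_k=\xi_k$, we obtain

$$
\sum_{k=2}^{T-1}I_k\le TD+3N\log\big(T(1+1/\sigma)/\beta\big).
$$

Let $\mu_k=\mathbb E[\xi_{k-1}\mid y_k]$ and $F_k=\mathbb E\mu_k\mu_k^\top$. We always have $\operatorname{tr}F_k\le N$. A law with mean $\mu$ has relative entropy at least $|\mu|^2/2$ with respect to the standard Gaussian. Thus $\operatorname{tr}F_k\le2I_{k-1}$ for $k\ge3$, and

$$
\frac1T\sum_{k=1}^T\operatorname{tr}F_k\le\sigma^2\beta^2N\delta_T.\tag{8}
$$

**Slopes.** The vector $y_k$ equals $\tau^2\sigma\xi_{k-1}$ plus a vector independent of $\xi_{k-1}$. For $v\in\mathbb R^N$, Gaussian integration by parts gives

$$
\tau^2\sigma\,(W_jv)\,\mathbb ES_{k,j}=\mathbb E\big[(v\cdot\xi_{k-1})\tanh(Wy_k+c_k)_j\big].
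$$

On the right we may replace $\xi_{k-1}$ by $\mu_k$. Since $|\tanh|\le1$ and $g_j\le\tau^2/\beta$,

$$
g_j\,|W_jv|\,\mathbb ES_{k,j}\le\frac{|F_k^{1/2}v|}{\sigma\beta}.\tag{9}
$$

Take $v=\hat W_j^\top$, sum over $j$ and use Cauchy–Schwarz:

$$
\mathbb E\|B_k\|_*\le\sum_jg_j|W_j|\,\mathbb ES_{k,j}\le\frac{\kappa}{\sigma\beta}\sqrt{N\operatorname{tr}F_k}.\tag{10}
$$

Next let $F=F_k+tI$ with $t>0$. By (9), each row of $B_kF^{-1/2}$ has expected length at most $1/(\sigma\beta)$. Horn's inequality states that $\sum_i s_i(XY)^a\le\sum_i s_i(X)^as_i(Y)^a$ for $a>0$. Together with Hölder's inequality it gives

$$
\sum_is_i(B_k)^{2/3}\le\|B_kF^{-1/2}\|_*^{2/3}(\operatorname{tr}F)^{1/3}.
$$

Taking expectations and letting $t\to0$,

$$
\mathbb E\sum_is_i(B_k)^{2/3}\le\Big(\frac N{\sigma\beta}\Big)^{2/3}(\operatorname{tr}F_k)^{1/3}.\tag{11}
$$

Apply Lemma A.1 to (3), and average (10) or (11) over $k$ using Jensen's inequality and (8). This proves (5).

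If $d=0$, the bound (5) is summable along $T=n^4$, so $\Lambda(M_T)/T\to0$ almost surely along this sequence. For fixed $W$, the increments $|\Lambda(M_{T+1})-\Lambda(M_T)|\le\Lambda(J_{T+1})$ are bounded. The limit therefore holds along all $T$. ∎

## B Proofs of Propositions 3.2 and 3.3

**Proposition 3.2.** It suffices to treat $N=2$ and take disjoint copies. Use two identical oscillators with $\theta=\pi/3$, started at zero. Let both rows of $W$ equal $(w,-w)$, where $w=1/(4g_1)$. Let

$$
c_k=(v_k+e_k,\ v_k-e_k),
$$

where $v_k$ is uniform on $[-L,L]$ and $e_k$ is an independent uniform sign. Take $L=K\max\{\sigma/\sqrt d,\,d^{-1/3}\}$, with $K$ a large absolute constant.

Put $x_k=y_{k,1}-y_{k,2}$ and $\psi(t)=\tanh(t+1)-\tanh(t-1)$. The difference of the two oscillators obeys (2) with force

$$
e_k\psi(wx_k+v_k)+\sigma(\xi_{k,1}-\xi_{k,2}).
$$

This is a martingale difference of variance at most $C/L+2\sigma^2$. Hence

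$$
\mathbb E(wx_k)^2\le C(1/L+\sigma^2)/d\le CL^2/K^2.\tag{12}
$$

The difference $\zeta_k$ of the two tangent coordinates satisfies

$$
\zeta_{k+1}=re^{-i\theta}(\zeta_k+ia_k\operatorname{Re}\zeta_k),\qquad a_k=\tfrac14e_k\psi'(wx_k+v_k).
$$

Let $\varphi_k=\arg\zeta_k$ and $F(\varphi)=\cos^2\varphi\cos2\varphi$. Note that $|a_k|\le1/4$. The average of $\log|\zeta_{k+1}/(r\zeta_k)|$ over $e_k$ is

$$
\tfrac12\log\big|1+a_k^2\cos^2\varphi_k\,e^{-2i\varphi_k}\big|\ge\tfrac12a_k^2\big(F(\varphi_k)-\tfrac1{16}\big).
$$

Given the past, the mean of $a_k^2$ is $A(1-t_k)/(32L)$, where $A=\int\psi'^2$ and $0\le t_k\le1$. By (12) and the exponential decay of $\psi'$, we have $\mathbb Et_k\le C/K^2$.

The identity $F(\varphi)+F(\varphi-\pi/3)+F(\varphi-2\pi/3)=3/4$ holds for all $\varphi$. Each increment of $\varphi_k$ differs from $-\pi/3$ by $O(|a_k|)$, which has mean $O(1/L)$. The long-run average of $\mathbb EF(\varphi_k)$ is thus at least $1/4-C/L$. For large $K$ we obtain

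$$
\liminf_T\mathbb E\lambda_1(T)\ge c'/L-d/2 .
$$

Since $1/L\ge\sqrt d/K$, the first term dominates for small $d$. ∎

**Proposition 3.3.** Put $x_k=p_k/(2g_1)$. By (2),

$$
\mathbb E|Z_{k+1}|^2\le\mathbb E|Z_k|^2-4g_1^2\,\mathbb E[x_k\tanh x_k]+g_1^2(1+\sigma^2).
$$

Summing over $k$ and using $|x|\le1+x\tanh x$, the long-run average of $\mathbb E|x_k|$ is at most $(5+\sigma^2)/4$. Moreover,

$$
\log\det J_k=\log\big(r^2(1-\tfrac12\operatorname{sech}^2x_k)\big)\le-\tfrac12e^{-2|x_k|}.
$$

Jensen's inequality completes the proof. ∎

## C Proof of Theorem 3.4

Constants here may depend on the fixed data and on $K$, but not on $d$, $T$, $W$ or the integer $Q$ below. For small $d$, the $g_j$ are bounded above and below, and $|r_je^{-i\theta_j}-e^{-i\theta_j^0}|\le Cd$. Since $|Z_k|\le C(k+1)$, equation (4) with $\omega_k=\eta_{k+1}$ gives

$$
\sum_{k=0}^TI_k\le CT\delta.\tag{13}
$$

Put $\tilde S_{k,j}=\operatorname{sech}^2(Wy_k)_j$. The ratio $\operatorname{sech}^2(x+t)/\operatorname{sech}^2x$ lies between $e^{-2|t|}$ and $e^{2|t|}$. In particular, $\mathbb E[S_{k,j}\mid Z_k]\le C\tilde S_{k,j}$.

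**Step 1: a unit of small amplitude is rarely sensitive.** We claim that, for $R\ge1$,

$$
\mathbb E\big[\tilde S_{k,j}\mathbf 1\{|Z_{k,j}|\le R\}\big]\le CR\sqrt{I_k}.\tag{14}
$$

Let $t=(V\eta_{k+1})_j$. Let $\phi$ be $(p_{k,j}+g_jf_{k,j})/(R+g_j)$, clipped to $[-1,1]$. By (2), $\phi$ is a function of $Z_{k+1}$. Pinsker's inequality gives $\operatorname{Cov}(\tanh t,\phi)\le\sqrt{2I_k}$.

As $t$ is independent of $Z_k$, this covariance is the mean of the conditional covariance given $Z_k$. Given $Z_k$, both variables are nondecreasing in $t$, so the conditional covariance is nonnegative. If $|Z_{k,j}|\le R$, there is no clipping and $\partial_t\phi\ge c\tilde S_{k,j}e^{-2|t|}/R$. Since $t$ is non-constant, the conditional covariance is then at least $c\tilde S_{k,j}/R$. This proves (14).

**Step 2: a unit fed by a large oscillation is rarely sensitive.** Fix an integer $Q\ge2$ and put $n=Q^4$. Partition the torus $(\mathbb R/2\pi\mathbb Z)^N$ into $n^N$ equal cubes. By Weyl's equidistribution theorem, there is $m=m(Q)$ such that each cube contains at most $2m/n^N$ of the points $t\theta^0$, $0\le t<m$. Put $L=C_0mQ^7$ with $C_0$ large, and assume $d\le1/L$.

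We claim that, if $|W_{ji}|\ge Q^{-2}$, then for every $k_0$,

$$
\frac1m\sum_{k=k_0}^{k_0+m-1}\tilde S_{k,j}\mathbf 1\{|Z_{k,i}|>L\}\le CQ^{-2}.\tag{15}
$$

We may assume that the indicator is nonzero somewhere. Put $a_l=W_{jl}Z_{k_0,l}$ and $a=\max_l|a_l|$. Then $a\ge Q^{-2}(L-Cm)\ge mQ^5$. Define $P(\varphi)=\operatorname{Re}\sum_la_le^{-i\varphi_l}$. For $t<m$, equation (2) gives

$$
|(Wy_{k_0+t})_j-P(t\theta^0)|\le C(m+mda)\le Ca/n .
$$

If $|(Wy_{k_0+t})_j|\le a/n$, the whole cube containing $t\theta^0$ therefore lies in $\{|P|\le C'a/n\}$. This set has normalised measure $O(n^{-1/2})$. To see this, fix all phases except one with $|a_l|=a$, and use that the cosine of a uniform angle falls in an interval of length $s$ with probability $O(\sqrt s)$. Such times thus form a fraction $O(Q^{-2})$ of the block. At all other times, $\tilde S_{k,j}\le4e^{-2Q}$. This proves (15).

**Step 3: a norm adapted to the amplitudes.** Give both tangent coordinates of oscillator $j$ the weight

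$$
w_{k,j}=\min\{1,\max\{L/|Z_{k,j}|,\,1/Q\}\}.
$$

By (2), $|\log(w_{k+1,j}/w_{k,j})|\le d/2+g_j/L\le C/L$. These weights commute with $U$. Lemma A.1, applied in the weighted coordinates, yields

$$
\mathbb E\Lambda(M_T)\le C\log Q+\frac{CT}L+C\sum_{k=1}^T\sum_{i,j}\mathbb E\Big[\tilde S_{k,j}|W_{ji}|\frac{w_{k,j}}{w_{k,i}}\Big].
$$

Separating the cases $|Z_{k,i}|\le L$ and $|Z_{k,i}|>L$, the expression in brackets is at most

$$
\frac CQ+C\tilde S_{k,j}\mathbf 1\{|Z_{k,j}|\le QL\}+CQ\,\tilde S_{k,j}\mathbf 1\{|Z_{k,i}|>L,\ |W_{ji}|\ge Q^{-2}\}.
$$

Equations (13)–(15) now give

$$
\frac1T\mathbb E\Lambda(M_T)\le C\Big(\frac1Q+QL\sqrt\delta+\frac{Qm}T\Big).
$$

Letting $\delta\to0$ and then $Q\to\infty$ proves the first claim.

For almost every $\theta^0$, the first $m$ points $t\theta^0$ have box discrepancy $O(m^{-1}\log^{N+2}m)$ (Schmidt, 1964). We may then take $m=O(Q^{8N})$. The choice $Q=\lfloor\delta^{-1/(16N+18)}\rfloor$ satisfies $d\le1/L$ for small $\delta$ and gives the stated rate. Almost sure convergence follows as in Appendix A, along $T=n^{20N+20}$. ∎

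## D Proof of Theorem 3.5

Constants $C$ depend only on the data listed in the theorem. For small $d$ there is such a constant $g_*$ with $\tau^2\le g_j\le g_*$. We use Gaussian concentration, Dudley's inequality and the standard tail bound for the norm of a Gaussian matrix (Vershynin, 2018).

Let $\bar s_k=\operatorname{tr}S_k/N$ be the mean slope. The main task is to prove

$$
\limsup_{N\to\infty}\ \limsup_{T\to\infty}\ \frac1T\sum_{k=1}^T\mathbb E\bar s_k\le Cq_0.\tag{16}
$$

With probability $1-o(1)$, all rows of $W$ have length at least $\rho/2$ and $\kappa\le6$. Conditioning on $W$ in (8) and (10) gives the bound $C\sqrt d/\sigma$. It remains to prove the bound $Cq$, where

$$
G=\log\frac1{\sigma d},\qquad q=C_1(dG^4)^{1/25}.
$$

We may assume $q\le1/2$. Define

$$
R=\lceil10^4G/q^6\rceil,\qquad \ell=\lceil C_2R^2/q\rceil,\qquad m=R\ell,\qquad w=\frac1{10Rm}.
$$

Take $C_2\ge\max\{4,10/(g_*\rho)^2\}$. Since $w\ge cq^{25}/G^4$, we can then take $C_1$ large enough that

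$$
\frac1{g_*\ell}\le\rho\sqrt{qw},\qquad d\le w.\tag{17}
$$

We first bound the slopes on one window of $m$ steps, and then pass to infinite time.

### D.1 A covariance inequality on one window

Fix $K$ and $n$. In the *window model*, the initial state is deterministic with $|Z_0|^2\le KN$, the drive is arbitrary, and

$$
W=W^0+\tilde W\Pi^\perp .
$$

Here $\Pi$ is a deterministic orthogonal projection of rank at most $n$, and $\Pi^\perp=I-\Pi$. The matrix $W^0=W^0\Pi$ is deterministic with $\|W^0\|\le3\rho$, and $\tilde W$ has i.i.d. $\mathcal N(0,\rho^2/N)$ entries. Asymptotic notation refers to $N\to\infty$, uniformly over these data with $m,n,K$ fixed.

Let $Y$ be the $N\times m$ matrix with columns $y_0,\dots,y_{m-1}$, and regard its row $j$ as a vector $Y_j\in\mathbb R^m$. Put

$$
\Gamma=\frac1N\sum_j\operatorname{Cov}(Y_j),\qquad \Sigma_j=\operatorname{diag}(\mathbb ES_{k,j})_{k<m},\qquad \bar s=\frac1m\sum_{k<m}\bar s_k .
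$$

Let $H_j$ be the strictly lower triangular matrix with entries $g_jr_j^{k-l}\sin((k-l)\theta_j)$ for $k>l$. By (2), $Y_j$ is a constant plus $H_jf^j$, where $f^j=(f_{k,j})_{k<m}$. In particular,

$$
\operatorname{tr}\Gamma\le4g_*^2m^3.\tag{18}
$$

**Lemma D.1.** *In the window model there is $c>0$, independent of $n$, such that $\mathbb P(\bar s>\mathbb E\bar s+q)\le e^{-cN}$ for large $N$. Moreover,*

$$
\Gamma\succeq\frac1N\sum_j\big(\rho^2H_j\Sigma_j\Gamma\Sigma_jH_j^\top+\sigma^2H_jH_j^\top\big)-o(1)I.\tag{19}
$$

*Proof.* Collect the entries of $\sqrt N\tilde W/\rho$ and of $\xi_0,\dots,\xi_{m-1}$ in one standard Gaussian vector. Consider the set where $\|\tilde W\|\le3\rho$ and all $|\xi_k|\le2\sqrt N$. Its complement has exponentially small probability. It contributes negligibly to moments, because $\|Y\|_F=O(\sqrt N+\sum_k|\xi_k|)$ always.

On this set $|y_k|=O(\sqrt N)$. Induction on $k$ shows that $Y$ and $WY$ are Lipschitz functions of the Gaussian vector there, with a constant independent of $N$ and $n$. Gaussian concentration, applied to Lipschitz extensions, gives three facts:

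- the stated tail bound for $\bar s$;
- $Y^\top\Pi^\perp Y/N=\Gamma'+o(1)$ in $L^1$, where $\Gamma'$ is its mean;
- each of the at most $nm$ coordinates of $\Pi Y$ in an orthonormal basis has variance $O(1)$.

The third fact implies $\Gamma'\succeq\Gamma-o(1)I$.

Fix $j$. For $v\in\mathbb R^m$, let $Y[v]$ be the trajectory obtained by prescribing the forces on oscillator $j$ to be $v$. Then $Y=Y[f^j]$. The whole family $Y[\cdot]$ is independent of row $j$ of $\tilde W$ and of the noise at unit $j$. When the remaining rows of $\tilde W$ form a matrix of norm at most $3\rho$, the map $v\mapsto Y[v]$ is $O(1)$-Lipschitz.

Conditionally on this family, $\tilde W_j\Pi^\perp(Y[v]-Y[0])$ is a Gaussian process in $v$ with increments of size $O(|v-v'|/\sqrt N)$. By Dudley's inequality, its supremum over $|v|\le\log N$ is $o(1)$ in mean. Also $|f^j|\le\log N$ with probability $1-o(1)$. For the deterministic part of the weights,

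$$
|W^0_j(Y-Y[0])|=O(|W^0_j|\,|f^j|),\qquad \sum_j|W_j^0|^2\le9\rho^2n .
$$

Thus $W_j(Y-Y[0])\to0$ in probability, on average over $j$.

Since $\tanh$ and $\operatorname{sech}^2$ are bounded and Lipschitz, we may compute the activations and slopes of unit $j$ from $Y[0]$, at an average $L^2$ cost of $o(1)$. Call the resulting activation vector $\phi_j\in\mathbb R^m$. It is independent of the noise at unit $j$.

Let $\Sigma'_j$ be the diagonal matrix of the corresponding mean slopes given $Y[0]$. Bessel's inequality for the Gaussian coordinates of $\tilde W_j$, followed by integration by parts, gives

$$
\operatorname{Cov}(\phi_j\mid Y[0])\succeq\rho^2\,\Sigma_j'\,\frac{Y[0]^\top\Pi^\perp Y[0]}N\,\Sigma'_j .
$$

The middle factor is $\Gamma'+o(1)$ in $L^1$. Taking expectations and using Jensen's inequality, $\operatorname{Cov}(\phi_j)\succeq\rho^2\Sigma_j\Gamma\Sigma_j$ up to errors whose average norm is $o(1)$. Adding the noise covariance $\sigma^2I$, conjugating by $H_j$ and averaging over $j$ proves (19). ∎

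### D.2 Positive slopes force exponential growth

Call an angle $\theta$ *non-resonant* if $|\sin t\theta|\ge q^2$ for all integers $1\le t\le4/q$.

**Lemma D.2.** *Let $\theta$ be non-resonant. Let $a_0,\dots,a_{m-1}\in[0,1/\ell]$ have sum at least $2qR$. Suppose that $x\in\mathbb C^m$ satisfies*

$$
x_k=\sin k\theta+i\sum_{l<k}a_l\sin((k-l)\theta)\,x_l+e_k,\qquad |e_k|\le\frac1{5R}\Big(1+\sum_{l<k}a_l|x_l|\Big).
$$

*Then $1+4R|x|^2\ge\exp(q^6R/1024)$.*

*Proof.* Let $E_k=1/(4R)+\sum_{l<k}a_l|x_l|^2$. Since $\sum_la_l\le R$, Cauchy–Schwarz gives $|e_k|^2\le E_k/(5R)$. Define

$$
P_k=1+i\sum_{l<k}a_l\cos(l\theta)\,x_l,\qquad Q_k=i\sum_{l<k}a_l\sin(l\theta)\,x_l .
$$

Then $x_k-e_k=P_k\sin k\theta-Q_k\cos k\theta$. Expanding one step shows that $\operatorname{Im}(\bar P_kQ_k)$ changes by $a_k\operatorname{Re}(\overline{(x_k-e_k)}\,x_k)$. Hence

$$
\operatorname{Im}(\bar P_kQ_k)\ge\tfrac12\sum_{l<k}a_l(|x_l|^2-|e_l|^2)\ge\tfrac12\Big(E_k-\frac1{4R}\Big)-\frac{E_k}{10}.
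$$

If $E_k\ge1/(2R)$, the right side is at least $E_k/8$. Otherwise $|P_k-1|\le1/2$, by Cauchy–Schwarz. In both cases,

$$
|P_k|^2+|Q_k|^2\ge E_k/4.\tag{20}
$$

Split the window into $R$ blocks of length $\ell$. Each has weight $\sum a_l\le1$, so at least $qR$ blocks have weight at least $q$. Consider such a block $[k,k+\ell)$.

For any $\varphi$, the times with $|\sin(l\theta-\varphi)|<q^2/2$ are more than $4/q$ apart. The block contains at most $q\ell/4+1\le q\ell/2$ of them, and their weight is at most $q/2$. Summing over the block,

$$
\sum_la_l\sin^2(l\theta-\varphi)\ge\alpha:=q^5/8\qquad\text{for every }\varphi .\tag{21}
$$

For $l$ in the block,

$$
P_k\sin l\theta-Q_k\cos l\theta=x_l-e_l-i\sum_{k\le t<l}a_t\sin((l-t)\theta)\,x_t .
$$

Take the $a$-weighted Euclidean norm over the block, and put $\Delta=E_{k+\ell}-E_k$. Applying (21) to real and imaginary parts and using (20),

$$
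\tfrac12\sqrt{\alpha E_k}\le2\sqrt\Delta+\sqrt{(E_k+\Delta)/(5R)} .
$$

If $\Delta\le E_k$, the last term is at most $\frac14\sqrt{\alpha E_k}$, because $R\ge7/\alpha$. In either case $\Delta\ge\alpha E_k/64$.

Since $E_k$ never decreases, $4RE_m\ge(1+q^5/512)^{qR}$. The claim follows from $4RE_m\le1+4R|x|^2$. ∎

### D.3 The mean slope on one window

**Lemma D.3.** *In the window model, $\mathbb E\bar s\le Cq$ for large $N$.*

*Proof.* Sort the oscillators into bins according to $\theta_j$, using intervals of length $w$. Call a bin *usable* if it has at least $qwN$ members and one of them has a non-resonant angle $\theta$.

Bins with fewer members contain at most $4qN$ oscillators in total. Also $|\theta_j-\theta^0_j|\le Cd\le q^3/4$ for large $C_1$. If $\theta_j$ is resonant, then $\theta_j^0$ lies in the closed set

$$
\big\{\vartheta:\ \min_{1\le t\le4/q}|\sin t\vartheta|\le2q^2\big\},
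$$

which has measure $O(q)$. By the assumption on $\nu$, at most $CqN$ oscillators lie outside usable bins for large $N$.

Fix a usable bin, and write $\langle\cdot\rangle$ for the average over its members. Put

$$
A=\frac{\langle H_j\Sigma_j\rangle}{g_*\ell},\qquad a_l=\frac{\langle g_j\mathbb ES_{l,j}\rangle}{g_*\ell}\in[0,1/\ell].
$$

Let $v$ be the first column of $\langle H_j\rangle/\langle g_j\rangle$. Keep only this bin in (19). Jensen's inequality and (17) give

$$
\Gamma\succeq A\Gamma A^\top+qw\sigma^2\tau^4\,vv^\top-o(1)I .
$$

Iterate this inequality $m$ times, noting that $A^m=0$. With $x=(I-iA)^{-1}v=\sum_{t<m}(iA)^tv$, we get

$$
\operatorname{tr}\Gamma+o(1)\ge qw\sigma^2\tau^4\sum_{t<m}|A^tv|^2\ge\frac{qw\sigma^2\tau^4}{m}|x|^2 .
$$

We have $R\le m\le1/d$ and $qw\ge d^2$. By (18), for small $d$ and large $N$,

$$
1+4R|x|^2\le C\sigma^{-2}d^{-7}\le e^{8G}.\tag{22}
$$

For members of the bin and $t\le m$,

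$$
|r_j^t\sin t\theta_j-\sin t\theta|\le2wm=1/(5R).
$$

The equation $x=v+iAx$ thus has the form required by Lemma D.2. Since $q^6R/1024>9G$, that lemma and (22) force $\sum_la_l<2qR$. The mean slope of the bin over the window is therefore at most $2qg_*/\tau^2$. Summing over the bins proves the lemma. ∎

### D.4 From one window to infinite time

We return to the original network. Its state at a late time $k_0\ge2$ depends on $W$, but the dependence is bounded in relative entropy.

By (2), $\mathbb E|Z_{k,j}|^2\le16g_*^2/d_0^2$ for all $k$ and $j$. This bounds $h(Z_{k_0})$ from above. Also $h(Z_{k_0}\mid W)\ge h(Z_{k_0}\mid W,Z_{k_0-2})$, which equals (7). Hence

$$
I(W;Z_{k_0})\le C_*N,
$$

where $C_*$ may depend on $\sigma$ and $d_0$, but not on $k_0$ or $N$.

Let $\mathbb P$ be the joint law of $W$, $Z_{k_0}$ and the subsequent noise. Let $\mathbb Q$ be the law with the same three marginals, made independent. The relative entropy of $\mathbb P$ with respect to $\mathbb Q$ is $I(W;Z_{k_0})$.

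Put $k_t=k_0+tm$. Let $\mathcal F_t$ be generated by $Z_{k_0}$ and by $(Wy_k,\xi_k)$ for $k_0\le k<k_t$. Let $\Pi_t$ project onto the span of these $y_k$. Under $\mathbb Q$, each $y_k$ is determined by the earlier observations. Successive Gaussian conditioning shows that, given $\mathcal F_t$, the matrix $W$ has the law of $W\Pi_t+\tilde W\Pi_t^\perp$ with a fresh $\tilde W$. Both $W\Pi_t$ and $Z_{k_t}$ are $\mathcal F_t$-measurable.

Take $K=16g_*^2/(d_0^2q)$ and define

$$
\mathcal G_t=\{\|W\Pi_t\|\le3\rho,\ |Z_{k_t}|^2\le KN\}.
$$

Markov's inequality gives $\mathbb P(\mathcal G_t^c)\le q+o(1)$. On $\mathcal G_t$, the next $m$ steps under $\mathbb Q$ follow a window model.

Let $\mathcal A_t\in\mathcal F_{t+1}$ be the event that the mean slope over these steps exceeds $(C+1)q$, with $C$ from Lemma D.3. The constant $c$ of Lemma D.1 does not depend on the rank. We may therefore fix $n_0=\lceil C_*/(cq)\rceil$ and then apply both lemmas with $n=n_0m$. For large $N$ and all $t<n_0$,

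$$
\mathbb Q(\mathcal A_t\cap\mathcal G_t\mid\mathcal F_t)\le e^{-cN}.
$$

The count $X=\sum_{t<n_0}\mathbf 1_{\mathcal A_t\cap\mathcal G_t}$ thus satisfies $\mathbb E_{\mathbb Q}e^{cNX}\le2^{n_0}$. The variational inequality for relative entropy gives

$$
cN\,\mathbb E_{\mathbb P}X\le C_*N+n_0\log2 .
$$

Hence $\mathbb E_{\mathbb P}X/n_0\le q+o(1)$. Slopes are at most one, so the average of $\mathbb E\bar s_k$ over the $n_0m$ steps starting at $k_0$ is at most $C'q$ for large $N$. This is uniform in $k_0$, and (16) follows.

### D.5 From small mean slope to the extreme exponents

Let $\Phi(s)=s\log(e/s)$, which is increasing and concave on $[0,1]$. For nonempty index sets $A,B$,

$$
\mathbb P\Big(\|W_{AB}\|>\frac{\rho}{\sqrt N}\big(\sqrt{|A|}+\sqrt{|B|}+t\big)\Big)\le e^{-t^2/2}.
$$

There are at most $e^{N\Phi(a/N)}$ sets of size $a$. By a union bound, with probability $1-o(1)$ all submatrices satisfy

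$$
\|W_{AB}\|\le4\rho\big(\sqrt{\Phi(|A|/N)}+\sqrt{\Phi(|B|/N)}\big).
$$

We work on this event. Its complement contributes $o(1)$ to (6), because $\max_i|\lambda_i(T)|\le d+g_*\|W\|$ always.

Put $\alpha_k^2=\Phi(\max\{\bar s_k,q_0\})$ and $\alpha_*^2=\Phi(q_0)$. The function $\|S^{1/2}WS'^{1/2}\|^2$ is convex in each of $S$ and $S'$. Each $S_k$ is a convex combination of coordinate projections of rank at most $\lceil N\bar s_k\rceil$. For $N\ge1/q_0$ it follows that

$$
\|S_k^{1/2}WS_l^{1/2}\|\le C(\alpha_k+\alpha_l)\le2C\alpha_k\alpha_l/\alpha_* .\tag{23}
$$

Propagate a unit tangent vector from time $1$. Let $v_k$ be its position component and $x_k=|S_k^{1/2}Wv_k|$. By (2), $v_k$ is a vector of length at most one plus $\sum_{l<k}D_{k-l}S_lWv_l$, where the matrices $D_t$ are diagonal with norm at most $g_*$. They commute with $S_l^{1/2}$. Writing $X_k=\sum_{l<k}\alpha_lx_l$, inequality (23) gives

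$$
x_k\le C+C\alpha_kX_k/\alpha_*,\qquad X_{k+1}\le(1+C\alpha_k^2/\alpha_*)X_k+C .
$$

The final tangent vector has length at most $1+g_*X_{T+1}/\alpha_*$. Therefore

$$
\log\|M_T\|\le\frac C{\alpha_*}\sum_{k=1}^T\alpha_k^2+\log\frac{CT}{\alpha_*}.
$$

This argument used only that the shears alternate with contractions acting on each oscillator separately. It also applies to $e^{-dT/2}M_T^{-1}$, with the shears reversed and $e^{-d/2}U^{-1}$ in place of $U$.

Finally, $\alpha_k^2\le\Phi(q_0)+\Phi(\bar s_k)$. By concavity and (16), the long-run average of $\mathbb E\alpha_k^2$ is at most $C\Phi(q_0)$ for large $N$. Since $d\le q_0$, this proves (6). ∎
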